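# The statistical price of locality in graph clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local clustering algorithm starts from a seed node and sees only the part of the graph that it queries. We determine how much it must see in the sparse stochastic block model with average degree $d$ and signal strength $\lambda$. Global algorithms recover clusters once $d\lambda^2>1$, the Kesten–Stigum threshold. We show that the threshold for polynomially sublinear algorithms is instead $d\lambda^4=1$. When $d\lambda^4>1$, membership in the seed's cluster, of size $k$, can be tested in time $k^{\theta+o(1)}$ whatever the size of the graph, where $\theta=\log d/(2\log(d\lambda^2))<1$. With $n$ nodes and $n^{o(1)}$ clusters, this exponent is optimal among all adaptive algorithms, and when $d\lambda^4\le1$ every algorithm needs $n^{1-o(1)}$ queries. The lower bounds are unconditional. They rest on a second-moment inequality that remains valid when the data are collected adaptively.

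**Keywords:** local graph clustering, stochastic block model, query complexity, Kesten–Stigum threshold, seed expansion.

## 1 Introduction

Local graph clustering tries to learn about the cluster of a seed node without reading the whole graph. Ha, Fountoulakis and Mahoney (2019) treated this as a statistical recovery problem. They proved guarantees for $\ell_1$-regularized PageRank in a random model, compared them with those of a global semidefinite program, and proposed lower bounds as a direction for future work. Their comparison raises a question about all local methods: *is a cluster that can be recovered globally also recoverable locally?*

In this paper, we answer this question for the sparse stochastic block model, which is a special case of their model. The answer is no. There are two thresholds, and in the region between them,
$$d^{-1/2}<\lambda\le d^{-1/4},$$
efficient global algorithms recover the clusters, while no algorithm making $n^{1-\varepsilon}$ queries can even tell the graph from an Erdős–Rényi graph. Above this region we find the exact exponent of the query complexity.

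The main work is the lower bound. After about $\sqrt n$ queries, an algorithm begins to see cycles. These carry information about the labels, and the algorithm can use it to decide where to look next. We control this feedback up to $n^{1-o(1)}$ queries, at which point the explored graph has $n^{1-o(1)}$ independent cycles.

### 1.1 Literature review

Worst-case local clustering goes back to Spielman and Teng (2013) and Andersen, Chung and Lang (2006). Its guarantees are stated in terms of conductance; see also Zhu, Lattanzi and Mirrokni (2013).

For the sparse block model, Decelle et al. (2011) predicted that efficient weak recovery is possible when $d\lambda^2>1$. This was proved for two clusters by Massoulié (2014) and Mossel, Neeman and Sly (2018), for any fixed number by Abbe and Sandon (2018), and for a growing number by Chin et al. (2025). These algorithms read the whole graph.

The closest earlier work is in property testing. Goldreich and Ron (2002) proved $\Omega(\sqrt n)$ lower bounds by showing that fewer queries reveal no cycle. Yoshida (2011) and Chiplunkar et al. (2018) passed this birthday scale for noisy parity constraints, the latter with an $n^{1/2+\Omega(\epsilon)}$ bound at noise level $\epsilon$. Gluch et al. (2021) gave clustering oracles with query time $n^{1/2+O(\epsilon)}$ for well-clustered graphs. More recently, Basu et al. (2026) studied exact recovery from a noisy neighborhood oracle. A preprint of Wan and Xu (2026) also concerns noise and the birthday scale; we have not seen its statements and make no comparison with it.

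We use several existing ideas. Our test counts edges between two breadth-first spheres, as in the sphere comparison method of Abbe and Sandon (2015). Our lower bound passes to a model with marked edges (Heimlicher, Lelarge and Massoulié, 2012). On a fixed graph, bounding information by connectivity with squared correlations is the principle of information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020). The new element here is the treatment of an adaptively chosen graph.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1_x$ for a standard basis vector. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_\ell$ is the $L^\ell$ norm of a random variable. Logarithms are natural. Constants may depend on $d$, $\lambda$ and $\varepsilon$.

Subgraphs are identified with their edge sets. A subgraph is *even* if all its degrees are even, and *bridgeless* if each of its edges lies on one of its cycles.

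## 2 Local graph clustering from a query point of view

### 2.1 Background on the block model

**Definition 1 (Sparse block model).** Fix $d>1$ and $\lambda\in(0,1)$, and let $r\ge2$. The nodes $x\in[n]$ receive independent uniform labels $\sigma_x\in\mathbb Z_r$. Given the labels, pairs are joined independently, with probability
$$p=\frac dn\bigl(1+(r-1)\lambda\bigr)\ \text{ if their labels agree},\qquad q=\frac dn(1-\lambda)\ \text{ otherwise}.$$
The cluster of the seed $s$ is $K=\{x:\sigma_x=\sigma_s\}$, and we write $k=n/r$.

Conditionally on $K$, this is an instance of the local random model of Ha et al. Their parameter $\gamma$, the fraction of a node's edges that stay in its cluster, is asymptotically $\lambda+(1-\lambda)/r$.

### 2.2 Local algorithms

A *query* names any node and returns its entire adjacency list. Degree, neighbor and pair queries can each be simulated by one such query. Algorithms know $n,r,d,\lambda$. They may be adaptive and randomized, and in the lower bounds their computation is unlimited.

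**Definition 2 (Local tasks).** In *membership testing*, the algorithm is given two distinct nodes $s,v$ and answers whether $v\in K$. Its advantage is
$$\mathrm{Adv}=\mathbb P\{\text{yes}\mid v\in K\}-\mathbb P\{\text{yes}\mid v\notin K\}.$$
In *seed expansion*, it is given $s$ and returns a set $S\not\ni s$. Its precision is $\mathbb E[|S\cap K|/|S|]$.

Guessing gives advantage $0$ and precision $1/r$.

## 3 Statistical guarantees and limits under the random model

Both of our theorems involve the exponent
$$
\theta=\begin{cases}\dfrac{\log d}{2\log(d\lambda^2)},& d\lambda^4>1,\\[2mm] 1,& d\lambda^4\le1.\end{cases}
$$
It is continuous in $\lambda$ and lies in $(1/2,1]$.

### 3.1 Local recovery above the threshold

Let $t$ be the least integer with $(d\lambda^2)^{2t}\ge k\log k$. Consider the following procedure.

- Set $U_0=\{s\}$ and $V_0=\{v\}$.
- For $j=0,\dots,t-1$, query $U_j$ and let $U_{j+1}$ be the neighbors not seen before. Then obtain $V_{j+1}$ from $V_j$ in the same way.
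- Query $U_t$, count the edges $e(U_t,V_t)$ between $U_t$ and $V_t$, and compute
$$T=\frac{k}{(d\lambda)^{2t+1}}\Bigl(e(U_t,V_t)-\frac dn|U_t||V_t|\Bigr).$$

The procedure gives up, returning $T=0$, if it would read more than $d^t\log k$ list entries.

**Theorem 3 (Local recovery).** *Suppose that $d\lambda^4>1$ and $k\to\infty$, with $r\ge2$ arbitrary. The procedure runs in time $k^\theta(\log k)^{O(1)}$, and a test based on $T$ has*
$$\mathrm{Adv}\ge\frac14\Bigl(1-\frac1{d\lambda^2}\Bigr)^2-o(1).$$
*Moreover, with $w=1/(d\lambda^2-1)$, both error probabilities of the test $T>1/2-1/r$ are at most $4(2w+w^2)+o(1)$.*

The running time does not depend on the size of the graph, and it is sublinear in the size of the cluster.

### 3.2 No recovery with fewer queries

Our main result is that no algorithm improves this exponent.

**Theorem 4 (Limits of locality).** *Fix $d>1$, $\lambda\in(0,1)$ and $\varepsilon\in(0,1/2)$, and let $2\le r\le n^{o(1)}$. There is $\delta>0$ such that, for large $n$, every algorithm making at most $n^{\theta-\varepsilon}$ queries has the following properties.*

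1. *The laws of its output under the block model and under $G(n,d/n)$ are within total variation distance $n^{-\delta}$.*
2. *In membership testing, $|\mathrm{Adv}|\le n^{-\delta}$.*
3. *In seed expansion, if it always returns at least $n^\varepsilon$ nodes, its precision is within $n^{-\delta}$ of $1/r$.*

A size condition is needed in the last part, because nodes close to $s$ are correlated with $s$. The two theorems together give the following.

**Corollary 5 (Threshold for locality).** *Let $2\le r\le n^{o(1)}$. Membership can be tested with constant advantage using $k^{1-\Omega(1)}$ queries if and only if $d\lambda^4>1$. In that case the optimal query complexity and running time are both $k^{\theta+o(1)}$.*

For example, let $d=16$. Global recovery is possible for $\lambda>1/4$, while polynomially sublinear recovery requires $\lambda>1/2$. At $\lambda=1/\sqrt2$ the complexity is $k^{2/3+o(1)}$.

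### 3.3 Comparison with existing results

The guarantees of Ha et al. concern PageRank and assume $p^2k\gtrsim\log k$, so that degrees are at least of order $\sqrt k$. Our results hold at constant degree. Theorem 4 covers every method within the query budget, including $\ell_1$-regularized PageRank, flow methods, and any post-processing of their output.

As $\lambda\to1$, we have $\theta=\frac12+\frac{1-\lambda}{\log d}+O((1-\lambda)^2)$. This has the form $n^{1/2+\Theta(\epsilon)}$ found by Chiplunkar et al. and Gluch et al. in their settings. Those bounds do not identify the exponent or the point at which it reaches one. To our knowledge, no $n^{1-o(1)}$ lower bound for these tasks was known anywhere above the Kesten–Stigum threshold.

## 4 Second moments for adaptive algorithms

We first explain the fourth power informally. A graph explored with few queries consists of trees joined by rare additional edges, which we call collisions. A long path in it must alternately climb a tree, with no choices, and descend it, with about $d$ choices per step. Paths therefore multiply at a rate of at most about $\sqrt d$ per step. (For a related bound on small subgraphs of spectral expanders, see Hsieh et al., 2024.) Replacing $d$ by $\sqrt d$ in the Kesten–Stigum condition gives $d\lambda^4>1$.

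The proof has two parts. First, we give the edges marks in $\mathbb Z_r$, so that the likelihood ratio becomes a Fourier sum over the flows of the explored graph. On a fixed graph, its second moment would be the sum of the squared coefficients. Adaptivity destroys the orthogonality behind this identity. We show that the sum of squares still bounds the likelihood ratio with high probability, if each collision is charged an extra factor $n^{o(1)}$.

Second, we bound the sum of squares. A matrix martingale controls the paths through collisions, and a theorem of Fleischner reduces general flows to cycles with paths attached. The extra factors are affordable because the support of a flow has $\Omega(\log n)$ edges per collision.

## 5 Conclusion

In the sparse block model, locality has a statistical price. It moves the recovery threshold from $d\lambda^2=1$ to $d\lambda^4=1$, and above that threshold the optimal cost is $k^{\theta+o(1)}$.

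Two questions are not settled here. Our lower bound loses a factor $n^{o(1)}$, so it does not give $\Omega(n)$ queries when $d\lambda^4<1$. It also assumes $r=n^{o(1)}$, and we do not determine the cost of listing an entire cluster when there are polynomially many clusters.

## Appendix A. Some auxiliary lemmas

### A.1 Standard tools

**(F1)** (Burkholder, 1973, with Doob's inequality.) A complex martingale with $M_0=0$ satisfies $\|\max_i|M_i|\|_\ell\le C\ell\,\|(\sum_i|\Delta M_i|^2)^{1/2}\|_\ell$ for $\ell\ge2$, where $C$ is absolute.

**(F2)** (Tropp, 2011.) Let $X_i$ be symmetric $n\times n$ martingale differences with $\|X_i\|\le R$. The probability that both $\lambda_{\max}(\sum X_i)\ge x$ and $\|\sum\mathbb E[X_i^2\mid\text{past}]\|\le y$ is at most $n\exp(-x^2/(2y+2Rx/3))$.

**(F3)** Let $X_i\ge0$ be adapted, with compensator $P=\sum\mathbb E[X_i\mid\text{past}]$. Stopping before $P$ exceeds $y$ gives $\mathbb P\{\sum X_i\ge x,\ P\le y\}\le y/x$. For indicators, the supermartingale $\exp(4\sum X_i-(e^4-1)P)$ gives $\mathbb P\{\sum X_i\ge\log n,\ P\le1\}=O(n^{-4})$.

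**(F4)** (Fleischner, 1992.) A bridgeless graph of minimum degree at least three has an even subgraph in which every node has positive degree.

Loops and parallel edges may be allowed in (F4). To see this, insert into each edge a copy of $K_4$ minus an edge, attached at its two nodes of degree two. An even subgraph uses both attaching edges or neither.

### A.2 The marked model

Let $\rho=rd/n$, and let $\Gamma\sim G(n,\rho)$ be independent of $\sigma$. Each edge $e=(u,u')$, with a fixed orientation, receives a mark $Y_e\in\mathbb Z_r$. We compare two laws.

- Under $\mathbb P_1$, independently for each edge, $Y_e=\sigma_u-\sigma_{u'}$ with probability $\lambda$, and otherwise $Y_e$ is uniform.
- Under $\mathbb P_0$, the marks are independent and uniform.

Let $G$ consist of the edges with mark $0$. Since $\rho(\lambda+(1-\lambda)/r)=p$ and $\rho(1-\lambda)/r=q$, the graph $G$ follows the block model under $\mathbb P_1$. Under $\mathbb P_0$ it is $G(n,d/n)$.

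Run an algorithm with at most $Q=\lfloor n^{\theta-\varepsilon}\rfloor$ queries on $G$. When it queries $u$, we examine the unexamined pairs at $u$ one at a time. For each pair we record whether it belongs to $\Gamma$, and then its mark. The algorithm is told only about $G$.

A node is *seen* if it is $s$ or $v$, has been queried, or has appeared in an answer. (If the task has no $v$, fix one arbitrarily.) By applying a random permutation to the other names, we may assume that a query to an unseen node goes to a uniformly random unseen node.

A node is *discovered* if it is seen or is an endpoint of a recorded edge. An edge from the queried node to an undiscovered node is a *forest edge*, and it makes the new node a child of the queried one. Every other recorded edge is a *collision*. Nodes discovered without a parent, including $s$ and $v$, are roots.

At the end we append one more collision $e^*=(s,x^*)$, marked by the same rule with fresh randomness. In seed expansion, $x^*$ is uniform in $S$, and it becomes a root if it was undiscovered. Otherwise $x^*=v$.

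Let $H$ be the multigraph of all recorded edges, including $e^*$. For $F\subseteq H$, let $c(F)$ and $m(F)$ be its numbers of collisions and forest edges. Let $L$ be the likelihood ratio $d\mathbb P_1/d\mathbb P_0$ of the whole record, including the algorithm's coins.

Write $\partial e=\mathbf 1_u-\mathbf 1_{u'}$. A *flow* is a map $f:H\to\mathbb Z_r$ with $\sum_e f(e)\partial e=0$.

**Lemma 6 (Adaptive second moment).** *Fix $\mu\in(\lambda^2,1)$, and put $\Lambda=r\log^5n$ and*
$$Z=\sum_{\text{flows }f}\Lambda^{c(\operatorname{supp}f)}\mu^{m(\operatorname{supp}f)}.$$
*For large $n$, we have $\mathbb P_0\{|L-1|>2\sqrt{Z-1}\}\le2^{-\log^2n}$.*

### A.3 Geometry of the explored graph

Here "with high probability" means with $\mathbb P_0$-probability $1-n^{-\Omega(1)}$, uniformly over algorithms.

Choose $D>d$ and $\lambda^2<\mu<\nu_1<\nu<1$ so that $\kappa=\log(1/\nu)/\log D$ satisfies
$$(\theta-\varepsilon)\max\{1,2-2\kappa\}\le1-\varepsilon/2.\tag{1}$$
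This is possible because the maximum equals $1/\theta$ at $D=d$, $\nu=\lambda^2$. Set
$$\Delta=r\log^2n,\qquad N=3Q\Delta,\qquad\tau=\log^{-2}n.$$
Note that $\rho N\le n^{-\varepsilon+o(1)}$.

For a discovered node $x$ with ancestors $x=x_0,x_1,x_2,\dots$, put $\varphi_x=\sum_j\nu^j\mathbf 1_{x_j}$. This vector is fixed once $x$ is discovered, and $\|\varphi_x\|^2\le1/(1-\nu^2)$. If $x$ and $y$ are joined by a forest path of length $m$, their lowest common ancestor gives
$$\nu^m\le\langle\varphi_x,\varphi_y\rangle.\tag{2}$$
Let $\Phi$ be the matrix with columns $\varphi_x$, and let
$$B=\sum_{\text{collisions }xy}(\varphi_x\varphi_y^\top+\varphi_y\varphi_x^\top).$$

**Lemma 7 (Growth of the forest).** *There is a deterministic $A=n^{o(1)}$ such that the following hold with high probability. There are at most $N$ discovered nodes and at most $N$ recorded edges. For every $j$, each node has at most $AD^j$ descendants at depth $j$. Finally, $\rho N\|\Phi\|^2\le n^{-\varepsilon/3}$.*

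**Lemma 8 (Paths and cycles).** *With high probability,*
$$\|B\|=O(\log n)\qquad\text{and}\qquad\sum_{\text{cycles }F\subseteq H}(2\tau)^{c(F)}\nu^{m(F)}\le1.$$

Call a set $C$ of collisions *admissible* if it is the set of collisions of some bridgeless subgraph $F$. Let $m_C$ be the least value of $m(F)$ over such $F$.

**Lemma 9 (Counting admissible sets).** *For large $n$, the conclusions of Lemma 8 imply $\sum_{C\text{ admissible}}\tau^{|C|}\nu_1^{m_C}\le e$.*

**Lemma 10 (Collisions are sparse).** *There is $\delta_1>0$ such that, with high probability, every admissible $C$ has $m_C\ge\delta_1|C|\log n$.*

### A.4 Label counts in breadth-first spheres

Consider the procedure of Section 3.1 without the rule for giving up. Put $a=d\lambda$. Let $\Pi$ be the orthogonal projection of $\mathbb R^r$ onto the vectors with sum zero, and define
$$W_j=a^{-j}\,\Pi\sum_{x\in U_j}\mathbf 1_{\sigma_x},\qquad W_j'=a^{-j}\,\Pi\sum_{x\in V_j}\mathbf 1_{\sigma_x}.$$

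**Lemma 11 (Stability of label counts).** *Suppose that $d\lambda^4>1$. Conditionally on $\sigma_s,\sigma_v$, and uniformly in $r$, the following hold as $k\to\infty$.*

1. *We have $\mathbb E|U_j|,\mathbb E|V_j|\le d^j$, and the expected number of list entries read is $O(d^t)$.*
2. *The norms $\|W_t\|$ and $\|W_t'\|$ are bounded in probability. Also, $\|W_t-W_J\|+\|W_t'-W_J'\|\to0$ in probability when first $k\to\infty$ and then $J\to\infty$.*
3. *For fixed $J$, the first $J$ generations are within total variation $o(1)$ of two independent branching processes. In these, each node has $\mathrm{Poisson}(a)$ children with its own label and $\mathrm{Poisson}(d-a)$ children with uniform labels.*

## Appendix B. Proofs of theorems

### B.1 Proof of Theorem 3

The choice of $t$ gives $d^t\le d(k\log k)^\theta$, which bounds the running time. By Lemma 11 and Markov's inequality, the procedure gives up with probability $o(1)$.

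Condition on the labels and on the exploration before $U_t$ is queried. No pair in $U_t\times V_t$ has been examined, so $e(U_t,V_t)$ is a sum of independent indicators. Since $p-q=a/k$ and $q+a/n=d/n$, its mean is
$$\frac dn|U_t||V_t|+\frac{a^{2t+1}}k\langle W_t,W_t'\rangle.$$
Its variance is at most its mean. Hence $T$ has conditional mean $\langle W_t,W_t'\rangle$ and conditional variance
$$O_{\mathbb P}\Bigl(\frac{k^2d^{2t}}{na^{4t}}+\frac{k}{a^{2t}}\Bigr)=O_{\mathbb P}\Bigl(\frac{k}{(d\lambda^2)^{2t}}\Bigr)=o_{\mathbb P}(1).$$

By Lemma 11, we may therefore replace $T$ by $X=\langle W_J,W_J'\rangle$, computed in the branching processes. The error vanishes in probability when $k\to\infty$ and then $J\to\infty$.

In the branching process, $W_j$ is a martingale with $\|W_0\|\le1$ and
$$\mathbb E\|W_J-W_0\|^2\le\sum_{j\ge1}d^j/a^{2j}=w.$$
By independence of the two processes,
$$\mathbb EX=\mathbb 1\{\sigma_s=\sigma_v\}-1/r,\qquad\operatorname{Var}X\le2w+w^2.$$
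Chebyshev's inequality gives the second claim.

For the first claim, put $R=(1+w)^2$, so that $\mathbb EX^2\le R$. Let $\bar T$ be $T$ clipped to $[-R,R]$, and answer yes with probability $(1+\bar T/R)/2$. Since $(|x|-R)_+\le x^2/(4R)$, clipping changes each of the two means of $X$ by at most $1/4$. The advantage is thus at least $1/(4R)-o(1)$, which is the stated bound. ∎

### B.2 Proof of Theorem 4

The support of a flow is bridgeless. A flow is also determined by its values on the collisions, because the other edges form a forest. Hence
$$Z-1\le\sum_{\varnothing\ne C\text{ admissible}}(r\Lambda)^{|C|}\mu^{m_C}.$$
Put $\delta_2=\delta_1\log(\nu_1/\mu)$. Lemmas 8–10 show that, with high probability,
$$Z-1\le\sum_{\varnothing\ne C\text{ admissible}}\Bigl(\frac{r\Lambda}{\tau}\,n^{-\delta_2}\Bigr)^{|C|}\tau^{|C|}\nu_1^{m_C}\le n^{-\delta_2+o(1)}.$$
By Lemma 6, the total variation distance between the two laws of the record is
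$$\eta=\mathbb E_0(1-L)_+=n^{-\Omega(1)}.$$
This proves part 1.

For part 2, the rule for marking $e^*$ gives
$$\mathbb P_1\{\text{yes},\,Y_{e^*}=0\}=\frac{\mathbb P_1\{\text{yes}\}}r+\frac\lambda r\Bigl(1-\frac1r\Bigr)\mathrm{Adv},$$
whereas $\mathbb P_0\{\text{yes},\,Y_{e^*}=0\}=\mathbb P_0\{\text{yes}\}/r$. Thus $|\mathrm{Adv}|\le4r\eta/\lambda=n^{-\Omega(1)}$.

For part 3, we have $\mathbb P_1\{Y_{e^*}=0\}-1/r=\lambda(\mathbb P_1\{x^*\in K\}-1/r)$. The left side is at most $\eta$ in absolute value, and $\mathbb P_1\{x^*\in K\}$ is the precision. ∎

## Appendix C. Proofs of lemmas

### C.1 Proof of Lemma 6

Let $e_1,e_2,\dots$ be the edges of $H$ in the order recorded, and let $\omega=\exp(2\pi\sqrt{-1}/r)$. Given $\sigma$, the mark of an edge $e$ has likelihood ratio
$$\chi_e(\sigma)=1+\lambda\sum_{b\in\mathbb Z_r\setminus\{0\}}\omega^{b(\langle\partial e,\sigma\rangle-Y_e)}.$$
The algorithm's choices and the outcomes in $\Gamma$ have the same conditional laws under both measures. Therefore $L=\mathbb E_\sigma\prod_e\chi_e(\sigma)$, with $\sigma$ uniform.

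For $g\in\mathbb Z_r^n$, define $L_i(g)=\mathbb E_\sigma[\omega^{\langle g,\sigma\rangle}\prod_{j\le i}\chi_{e_j}(\sigma)]$. Then $L_0(g)=\mathbb 1\{g=0\}$ and
$$L_i(g)=L_{i-1}(g)+\lambda\sum_{b\ne0}\omega^{-bY_{e_i}}L_{i-1}(g+b\,\partial e_i).\tag{3}$$
Define also $Z_0(g)=\mathbb 1\{g=0\}$ and
$$Z_i(g)=Z_{i-1}(g)+z_i\sum_{b\ne0}Z_{i-1}(g+b\,\partial e_i),\tag{4}$$
where $z_i=\mu$ for a forest edge and $z_i=\Lambda$ for a collision.

The final values at $g=0$ are $L$ and $Z$. By induction, $Z_i(g)=0$ implies $L_i(g)=0$. Both vanish if $g$ is nonzero at a node not incident to $e_1,\dots,e_i$.

With the convention $0/0=0$, put
$$R(g)=\max_i\frac{|L_i(g)|}{\sqrt{Z_i(g)}},\qquad R^+(g)=\max_{b,u,u'}R\bigl(g+b(\mathbf 1_u-\mathbf 1_{u'})\bigr).$$
Let $\ell=\log^2n$ and $R_*=\max_g\|R(g)\|_\ell$, with norms taken under $\mathbb P_0$. The number $R_*$ is finite because $H$ has at most $n^2$ edges. The maximum defining $R^+(g)$ has at most $n^3$ terms, so
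$$\|R^+(g)\|_\ell\le n^{3/\ell}R_*=(1+o(1))R_*.\tag{5}$$
Fix $g$. We treat the two kinds of increments in (3) separately.

*Forest edges.* Suppose that $e_i$ attaches the new node $y$. The increments in (3) and (4) vanish unless $g_y\ne0$, and then only the value of $b$ that cancels $g_y$ contributes. Thus
$$|\Delta L_i(g)|\le\frac{\lambda}{\sqrt\mu}\,R^+(g)\sqrt{\Delta Z_i(g)}.$$
After one nonzero increment of this kind, $Z_i(g)>0$, so every node in the support of $g$ has been discovered. Hence there is at most one nonzero forest increment.

*Collisions.* Let $M_i$ and $Z_i^c$ be the sums of the collision increments of $L_i(g)$ and $Z_i(g)$. Each mark is uniform given the past and the position of its edge, so $M$ is a martingale. By Cauchy–Schwarz,
$$|\Delta M_i|^2\le\frac r\Lambda\,R^+(g)^2\,\Delta Z_i^c.$$
The value $Z_i^c$ is known before $Y_{e_i}$ is revealed. For $z>0$, we may therefore stop $M$ just before $Z^c$ exceeds $z$. Then (F1) gives
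$$\Bigl\|\max_{i:\,Z_i^c\le z}|M_i|\Bigr\|_\ell\le C\ell\sqrt{rz/\Lambda}\;\|R^+(g)\|_\ell.$$
The nonzero values of $Z_i^c$ lie in $[\mu^{n^2},(r\Lambda)^{n^2}]$, which is covered by at most $n^3$ intervals $(z/2,z]$. Taking the maximum over these intervals and using (5),
$$\Bigl\|\max_i\frac{|M_i|}{\sqrt{Z_i^c}}\Bigr\|_\ell\le\sqrt2\,n^{6/\ell}\,C\ell\sqrt{r/\Lambda}\;R_*=o(1)R_*.\tag{6}$$

Combining the initial value with the two kinds of increments, and maximizing over $g$, we obtain
$$R_*\le1+\bigl(\lambda/\sqrt\mu+o(1)\bigr)R_*.$$
Since $\mu>\lambda^2$, it follows that $R_*=O(1)$.

For $g=0$ there are no forest increments, so the final values are $M=L-1$ and $Z^c=Z-1$. For large $n$, (6) gives $\|(L-1)/\sqrt{Z-1}\|_\ell\le1$. Markov's inequality completes the proof. ∎

### C.2 Proof of Lemma 7

With high probability, $\Gamma$ has maximum degree at most $\Delta$. This gives the bounds on the numbers of nodes and edges.

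Fix $d_1\in(d,D)$, and choose $\alpha_0>0$ so that $d(e^\alpha-1)\le d_1\alpha$ on $[0,\alpha_0]$. The sphere sizes $S_j$ around a node of $G\sim G(n,d/n)$ satisfy $\mathbb Ee^{\alpha S_j}\le\mathbb Ee^{d_1\alpha S_{j-1}}$ for such $\alpha$. Hence $\mathbb E\exp(\alpha_0d_1^{-j}S_j)\le e^{\alpha_0}$. By a union bound, with high probability every ball in $G$, of every radius $j$, has at most $d_1^j\log^2n$ nodes. Assume both of these events.

The forest also contains edges outside $G$. Call a node *revived* if its parent edge has a nonzero mark and the node is later seen. Put
$$h=\Bigl\lfloor\frac{\varepsilon\log n}{2\log d_1}\Bigr\rfloor,\qquad A=(1+\log n)(1+\Delta)\log^2n.$$
Fix $x$, and track the first $\lfloor Ad_1^h\rfloor$ discovered descendants of $x$ within depth $h$.

A query can revive a given node through an edge of $G$, with conditional probability at most $d/n$. It can also land on that node as a random unseen node, with conditional probability at most $2/n$. The number of revived tracked nodes thus has compensator at most $Ad_1^hQ(d+2)/n\le1$. By (F3), with high probability this number is at most $\log n$ for every $x$.

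Only seen nodes have children. So the parent of a descendant within depth $j\le h$ lies within $G$-distance $j$ of $x$, or of a revived descendant that has a child. As long as all such revived descendants are tracked, there are at most $Ad_1^j$ descendants within depth $j$. This applies in particular when the first untracked descendant would appear, and shows that it never appears.

Splitting a general depth into blocks of length at most $h$ bounds the number of descendants at depth $j$ by $A^{1+j/h}d_1^j$. This is at most $AD^j$, since $A^{1/h}\to1$.

Finally, write $\Phi=\sum_j\nu^jP_j$, where $P_j$ sends each node to its $j$th ancestor, or to zero if there is none. The value $\|P_j\|^2$ is the largest number of descendants at depth $j$. Therefore
$$\|\Phi\|\le\sqrt A\sum_j\nu^j\min\{D^{j/2},\sqrt N\}\le n^{o(1)}\max\{1,N^{1/2-\kappa}\}.$$
By (1), $\rho N\|\Phi\|^2\le n^{-\varepsilon/2+o(1)}$. ∎

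### C.3 Proof of Lemma 8

Each examination of a pair $xy$ of discovered nodes produces a collision with conditional probability $\rho$. When it does, add $\varphi_x\varphi_x^\top+\varphi_y\varphi_y^\top$ to a running sum $B^+$.

These summands are positive semidefinite and have norm at most $R=2/(1-\nu^2)$. On the event of Lemma 7, the sum of their conditional means is at most $\rho N\Phi\Phi^\top\preceq I$. The sum of their conditional second moments is then at most $RI$. By (F2), $\|B^+\|=O(\log n)$ with high probability. Apart from the bounded term due to $e^*$, we have $-B^+\preceq B\preceq B^+$. This proves the first claim.

By (2), the paths from $x$ to $y$ with exactly $j$ collisions satisfy
$$\sum_{\text{such paths }F}\nu^{m(F)}\le\varphi_x^\top B^j\varphi_y.$$
The cycles through $e^*$ therefore contribute at most $\sum_{j\ge0}(2\tau)^{j+1}\varphi_s^\top B^j\varphi_{x^*}=o(1)$.

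Every other cycle is completed by a collision, since a forest edge attaches a new leaf. The total weight of these cycles increases during the exploration. As $B$ increases entrywise, the compensator of this weight is at most
$$\rho\sum_{x,y}\sum_{j\ge0}(2\tau)^{j+1}\varphi_x^\top B^j\varphi_y\le\rho\Bigl\|\sum_x\varphi_x\Bigr\|^2\le\rho N\|\Phi\|^2\le n^{-\varepsilon/3}$$
on the preceding events. By (F3), the weight is at most $1/2$ with high probability. ∎

### C.4 Proof of Lemma 9

For each admissible $C$, fix a bridgeless $F$ with collision set $C$ and $m(F)=m_C$.

Set aside the components of $F$ that are cycles. In the rest, suppress the nodes of degree two and apply (F4). Restoring the suppressed nodes and the cycle components gives an even subgraph $E\subseteq F$ that meets every node of degree at least three. Consequently, $F\setminus E$ is a union of edge-disjoint paths, possibly closed, with both ends in the node set $V(E)$.

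Discard the paths that contain no collision. For each remaining path, record its sequence of oriented collisions $(x_1,y_1),\dots,(x_j,y_j)$. The subgraph $E$ and this set of sequences determine $C$.

Define $\psi=\max_{z\in V(E)}\varphi_z$ coordinatewise. Since $E$ is even, $|V(E)|\le|E|$, and so $\|\psi\|^2\le|E|/(1-\nu^2)$. By (2), a path with the above sequence and $m$ forest edges has
$$\tau^j\nu_1^m\le\tau^j\langle\psi,\varphi_{x_1}\rangle\langle\varphi_{y_1},\varphi_{x_2}\rangle\cdots\langle\varphi_{y_j},\psi\rangle.$$
The right side depends only on $E$ and the sequence. Its sum over all sequences is
$$\sum_{j\ge1}\tau^j\psi^\top B^j\psi\le\zeta|E|,\qquad\zeta=O(1/\log n).$$
Summing the products of these weights over all *sets* of sequences therefore gives at most $e^{\zeta|E|}$. For large $n$,
$$\sum_C\tau^{|C|}\nu_1^{m_C}\le\sum_{E\text{ even}}\tau^{c(E)}\nu_1^{m(E)}e^{\zeta|E|}\le\sum_{E\text{ even}}(2\tau)^{c(E)}\nu^{m(E)}.$$
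Every even subgraph is a union of edge-disjoint cycles. The last sum is thus at most the exponential of the cycle sum in Lemma 8, which is at most $e$. ∎

### C.5 Proof of Lemma 10

Put $\delta_1=\varepsilon/(4\log(2D))$. Fix $1\le c\le N$ and $m_0=\delta_1c\log n$. We bound the probability that the event of Lemma 7 holds and that some bridgeless $F$ has $c(F)=c$ and $m(F)\le m_0$.

Deleting the collisions from $F$ leaves rooted trees, some of which may be single nodes. As $F$ is bridgeless, each tree carries at least two of the $2c$ collision ends. Hence there are at most $c$ trees.

The *skeleton* of $F$ consists of the top node of each tree, the nodes carrying collision ends, and the nodes with at least two children in $F$. Every childless node carries a collision end, so the skeleton has at most $5c$ nodes. We describe $F$ by the following data.

- The ranks of the top nodes in the order of discovery. There are at most $\sum_{b\le c}\binom Nb\le(eN/c)^c$ choices.
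- The shape of the skeleton, and the number of collision ends at each of its nodes. There are $e^{O(c)}$ choices.
- For each other skeleton node, its distance $j$ from its skeleton parent, and its rank by discovery among that parent's descendants at depth $j$. The distances are positive and sum to at most $m_0$, so there are at most $2^{m_0}A^{5c}D^{m_0}$ choices.
- The pairing of the collision ends. There are at most $(2c)^c$ choices.

In total there are at most $n^{o(c)}(2D)^{m_0}N^c$ descriptions.

Fix one description. Whether a node fills a given position in it is known as soon as that node is discovered. Hence, before a pair of discovered nodes is examined, we know whether it is one of the $c$ designated pairs. If none of these pairs is to be $e^*$, the probability that they give $c$ distinct collisions is at most $\rho^c$.

Now suppose that $e^*\in F$. The root $s$ is then a top node, so the factor $N^c$ improves to $N^{c-1}$. The other $c-1$ collisions have probability at most $\rho^{c-1}$. There are two cases.

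- If $x^*=v$, then $c\ge2$, because $s$ and $v$ lie in different trees.
- If $x^*$ is uniform in $S$, it must have been discovered before it was chosen, since otherwise $e^*$ would be a bridge. It equals the designated node with conditional probability at most $n^{-\varepsilon}$.

Since $\rho N\le n^{-\varepsilon+o(1)}$, the total probability for this value of $c$ is at most
$$(2D)^{m_0}\,n^{-\varepsilon c/2+o(c)}=n^{-\varepsilon c/4+o(c)}.$$
Here $o(c)$ means $c\cdot o(1)$ as $n\to\infty$, uniformly in $c$. Summing over $c$ proves the lemma. ∎

### C.6 Proof of Lemma 11

*Part 1.* Integrating out labels one at a time shows that the expected number of paths of length $j$ from $s$ that avoid $v$ is at most $d^j$. The same holds with $s$ and $v$ exchanged. Given such a path with $j\le t$, its last node has expected degree at most $d+1+(t+2)p=O(1)$, since $p\le d/k$. Both claims follow.

*Part 2.* Put $\xi=d^t\log k/k$. As $\theta<1$, we have $t\xi\to0$. By part 1, with probability $1-o(1)$ the procedure sees only $O(\xi k)$ nodes.

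Consider a step that queries $U_j$; the steps for $V_j$ are identical. Condition on the history and on the labels of the seen nodes. Let $x_i$ count the previously queried nodes with label $i$, and let $y_i$ count the nodes of $U_j$ with label $i$. Put $\beta=(1-p)/(1-q)$.

The $n'$ unseen nodes have independent labels, with probabilities proportional to $\beta^{x_i}$. So the expected number of nodes of label $i$ in $U_{j+1}$ is $f(x_i,y_i)$, where
$$f(x,y)=\frac{n'}{\sum_i\beta^{x_i}}\;\beta^x\bigl(1-(1-q)^{|U_j|}\beta^y\bigr).$$
While $O(\xi k)$ nodes have been seen, the prefactor is $k(1+O(\xi))$ and $-\log\beta=(a/k)(1+O(\xi))$. On the relevant range,
$$\partial_yf=a+O(\xi),\qquad\partial_xf=O(\xi).$$
Since $\|\Pi g\|^2=\frac1{2r}\sum_{i,i'}(g_i-g_{i'})^2$, these derivative bounds give
$$\bigl\|\Pi(f(x_i,y_i))_i-a\Pi y\bigr\|\le O(\xi)\bigl(\|\Pi x\|+\|\Pi y\|\bigr).$$

The vector $\Pi x$ is a sum of earlier terms $a^iW_i$ and $a^iW_i'$, and $a>1$. Therefore
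$$W_{j+1}=W_j+\zeta_j+\epsilon_j,\qquad\|\epsilon_j\|\le O(\xi)\max_{i\le j}(\|W_i\|+\|W_i'\|),$$
where $\zeta_j$ is the deviation of $W_{j+1}$ from its conditional mean.

The new label counts are a sum of conditionally independent vectors, each equal to zero or to a basis vector. Thus
$$\mathbb E\|\zeta_j\|^2\le\frac{\mathbb E|U_{j+1}|}{a^{2j+2}}\le(d\lambda^2)^{-j-1}.$$
The sum $\sum_j\mathbb E\|\zeta_j\|$ converges geometrically, and $t\xi\to0$. Iterating the recursion shows that $\max_{j\le t}(\|W_j\|+\|W_j'\|)$ is bounded in probability, and that $\sum_j\|\epsilon_j\|=o_{\mathbb P}(1)$. Part 2 follows.

*Part 3.* For fixed $J$, the number of nodes seen is bounded in probability. Query them one at a time. For a node of label $i$, each unseen node becomes its child independently with probability $O(1/n)$. The expected number of children of label $i'$ is
$$(1+o(1))\bigl(a\,\mathbb 1\{i'=i\}+(d-a)/r\bigr),$$
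uniformly in $i'$. Poisson approximation at each query proves the claim. ∎
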